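# Serving the Largest Lower Envelope Online: A Limit Law at Scale n²/log n

Claude

*Autonomous unpublished manuscript*

**Abstract.** Packets arrive at the queues of an $n\times n$ input-queued switch as independent Poisson processes of equal rate. The number of disjoint full matchings that can be formed from the packets received so far is the order of their largest lower envelope, or regular factor. We ask whether a scheduler that removes full matchings irrevocably can attain this number at every instant. As $n\to\infty$, it can do so for order $n^2/\log n$ matchings, and no longer. The optimal online probability of keeping up through the first $xn^2/\log n$ matchings tends to $e^{-\sqrt{2x}}$. With full knowledge of the future the limit is $e^{-\sqrt{x/2}}$, and seeing the arrivals one matching ahead already attains it. As a consequence, for loads in $[1/2,1]$ and $\log n\ll b\ll n^2/\log n$, we determine asymptotically the least start-up delay after which full matchings can be served in $b$ consecutive slots. With high probability, an online policy needs no more delay than a clairvoyant one.

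## 1. Introduction

An $n\times n$ input-queued switch keeps one queue for each pair of an input port and an output port. It uses all of its capacity only when it serves a *full matching*, a set of $n$ packets that covers each port once.

Xu and Zhong [16] introduced *lower envelopes* to measure how often this is possible. A $k$-lower envelope of a matrix of packet counts is a nonnegative integer matrix below it whose row and column sums all equal $k$. It is a $k$-factor of the corresponding bipartite multigraph, so it splits into $k$ full matchings. They proved that an i.i.d. binomial matrix with mean row sum $t\ge152\log n$ has, with high probability, a lower envelope of order $t-O(\sqrt{t\log n})$.

Their policy cuts time into intervals and serves a lower envelope of each interval's arrivals during the next interval. Every interval leaves a remainder. To serve full matchings in about $b$ consecutive slots, the policy therefore waits first for about $b^{2/3}$ slots, up to logarithmic factors.

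The largest lower envelope of *all* arrivals so far is computed in hindsight, and it can be rebuilt after each arrival. A scheduler cannot take back a matching that it has served. This suggests a question:

> Can a scheduler have served a largest lower envelope of the arrivals at every instant? If so, for how long?

We answer it for uniform Poisson arrivals. With high probability, an online policy loses nothing from the first matching through any $o(n^2/\log n)$ matchings. At scale $n^2/\log n$ every scheduler falls behind, even one that knows the future, because the largest envelopes at different times can no longer be nested. We find the limit law in both cases. Knowing the future multiplies the length of the run by four, in distribution.

**Table 1.** Number of consecutive values $k=1,2,\dots$ for which $k$ full matchings are obtained as soon as every port has received $k$ packets. Here $E$ is a standard exponential variable, and the last three rows are asymptotics in distribution.

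| Scheduler | Length of the run | Result |
|---|---|---|
| may rebuild all matchings | infinite, with high probability | Proposition 3.2 |
| irrevocable, knows the future | $2E^2\,n^2/\log n$ | Theorem 3.1(b) |
| irrevocable, sees one matching ahead | $2E^2\,n^2/\log n$ | Theorem 3.1(b) |
| irrevocable, online | $\tfrac12E^2\,n^2/\log n$ | Theorem 3.1(a) |

The obstruction is local: two inputs each hold a single packet, and the two packets have the same output, or the same happens with the sides exchanged. Most of the paper shows that a suitable policy meets no other obstruction.

The policy of [16] refines that of Shah, Tsitsiklis and Zhong [14]. Its queue-size bound was improved in some regimes by Weng and Srikant [15]. Ameen and Wang [1] recently came within a factor $(1-\rho)^{-\varepsilon}$, up to logarithms, of the conjectured $n/(1-\rho)$ under uniform traffic of load $\rho$. They serve factors of recursively nested batches, and the order of each factor is set a safety margin below the mean. These papers bound expected queue sizes. Our question concerns individual sample paths and allows no margin.

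In random graph theory, the first perfect matching appears when the last isolated vertex disappears [4], and similar hitting-time theorems hold for any fixed number of disjoint spanning structures [3]. Knox, Kühn and Osthus [9] and Krivelevich and Samotij [10] obtained optimal packings of a growing number of Hamilton cycles in a single random graph.

The closest online results are due to Briggs, Frieze, Krivelevich, Loh and Sudakov [5] and to Anastos and Briggs [2]. They construct a *fixed* number of disjoint Hamilton cycles by one hitting time. Their algorithms must colour each edge on arrival, which is more restrictive than our model. We instead meet a nearly quadratic number of hitting times with a single packing. For adversarial arrivals, [6] gives polylogarithmic competitive ratios for packing spanning trees and polymatroid bases. We know of no earlier study of how long optimal packings can be nested.

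Two restrictions should be noted. Our arrivals are Poisson, whereas those of [16] are Bernoulli, and our proofs use both the Poisson structure and the equality of the rates. Also, our scheduling results concern a finite run, and we claim no new bound on steady-state queue sizes.

### 1.1 Organization

Section 2 gives the model, and Section 3 states the results. Section 4 collects standard tools. Section 5 studies the arrivals and proves the impossibility half of the main theorem. Sections 6 and 7 define and analyse the policy. Section 8 lists open questions.

### 1.2 Notation

Limits are taken as $n\to\infty$, and "w.h.p." means with probability tending to one. We put
$$L=\log n,\qquad D_k=\sqrt{kL}+L,\qquad \ell_k=\sqrt{D_k},\qquad k_0=\lceil n^{1/10}\rceil,\qquad h=\lceil L^{22}\rceil .$$
The letter $C$ denotes an absolute constant that may change between occurrences, and $\tilde O(\cdot)$ hides a fixed power of $L$. Estimates are uniform in $k\le n^2$, and $n$ is assumed large.

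## 2. Input-Queued Switch Model

Each queue $(i,j)\in[n]^2$ starts empty and receives packets as an independent Poisson process of rate $1/n$. A packet is an edge joining its input to its output. Let $\mathbf A(t)$ be the matrix of arrivals by time $t$, and let $A_v(t)$ be the number of arrivals at port $v$. The processes $A_v$ on one side of the switch are independent Poisson processes of rate one.

Let $\beta(t)$ be the largest $k$ for which $\mathbf A(t)$ has a $k$-lower envelope. Put
$$\delta(t)=\min_vA_v(t),\qquad \tau_k=\inf\{t\ge0:\delta(t)\ge k\}.$$
Clearly $\beta(t)\le\delta(t)$. We call the moment $\tau_k$ *level $k$*, and the packet arriving at that moment its *trigger*.

**Definition 2.1.** A sequence $M_1,\dots,M_K$ of pairwise disjoint full matchings of packets is *punctual* if, for each $k$, all packets of $M_k$ arrive by time $\tau_k$. Let $K^*$ be the supremum of the lengths of punctual sequences.

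Equivalently, there is a chain $\mathbf g_1\le\dots\le\mathbf g_K$ in which $\mathbf g_k$ is a $k$-lower envelope of $\mathbf A(\tau_k)$.

An *online policy* $\pi$ chooses $M_k$ at time $\tau_k$, using the arrivals up to that time and possibly independent randomness. It stops at the first level at which it produces no full matching. Let $K^\pi\le K^*$ be the number of levels that it completes. Service is instantaneous in this model. Corollary 3.3 restores the limit of one matching per slot.

If the first $k-1$ levels have been completed, then at level $k$ port $v$ holds
$$r_v(k)=A_v(\tau_k)-k+1\ \ge 1$$
packets. This number does not depend on the policy.

## 3. Main Result and Policy Overview

### 3.1 Main result

**Theorem 3.1.** In the model of Section 2, fix $x>0$ and let $K=\lfloor xn^2/\log n\rfloor$.

**(a)** With the supremum taken over online policies,
$$\lim_{n\to\infty}\ \sup_\pi\ \mathbb P(K^\pi\ge K)=e^{-\sqrt{2x}} .$$
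The limit is attained by a deterministic policy that does not depend on $x$ and solves one maximum-weight matching problem per level.

**(b)** We have
$$\lim_{n\to\infty}\mathbb P(K^*\ge K)=e^{-\sqrt{x/2}} .$$
This limit is attained by a policy that chooses $M_k$ knowing only the arrivals up to $\tau_{k+1}$.

By monotonicity, the online policy completes any $o(n^2/\log n)$ levels w.h.p. If $K\log n/n^2\to\infty$, then w.h.p. no punctual sequence of length $K$ exists.

The next statement shows that punctuality is w.h.p. the same as keeping up with the largest lower envelope. The failure in Theorem 3.1 is therefore caused by nesting alone.

**Proposition 3.2.** In the same model, w.h.p. $\beta(t)=\delta(t)$ for all $t\ge0$.

Now consider a slotted switch in which each queue receives an independent Poisson$(\rho/n)$ number of packets at the end of each slot. Call a delay $d$ *feasible* if, in hindsight, a full matching of packets can be served in each of the slots $d+1,\dots,d+b$. Let $d^*$ be the least feasible delay.

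**Corollary 3.3.** Let $\rho=\rho(n)\in[1/2,1]$, and suppose that $b/\log n\to\infty$ and $b=o(n^2/\log n)$. There is an online policy that w.h.p. realizes every feasible delay. Moreover,
$$\frac{\rho\,d^*}{(1-\rho)b+\sqrt{2b\log n}}\to1\quad\text{in probability.}$$

For example, suppose that $\rho\to1$ and $(1-\rho)^{-1}=o(n/\log n)$. For the batch length $b=\Theta((1-\rho)^{-2}\log n)$ of [16], the corollary gives $d^*=\Theta((1-\rho)^{-1}\log n)$. The delay used in [16] has order $(1-\rho)^{-4/3}\log n$.

### 3.2 Policy overview

At level $k$ a typical port holds $\Theta(D_k)$ packets, but some port holds only one. We call $v$ *low* at level $k$ if $r_v(k)\le\ell_k$. As is usual in hitting-time arguments [3, 5], low ports are matched first. They serve their oldest packets whenever possible. A nearly empty port then holds only very recent packets, and conflicts among these can be counted directly.

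The other ports are matched by a maximum-weight matching. Its weights are chosen to keep the waiting packets an expander, although the policy keeps removing packets from this graph.

- A packet's weight grows exponentially with its age. Waiting packets then come from a short time interval, whose arrival graph is sparse. This forces small sets to expand.
- Very recent packets carry a price. Most of them therefore remain, and they join any two large sets.

Expansion in turn yields a fractional matching that serves every packet at rate $\Omega(1/D_k)$ and uses few recent packets. Comparing with it bounds a single potential function and closes an induction.

Age-based matching weights go back to [11], and the price is a virtual queue in the sense of [13].

## 4. Preliminaries

**Concentration inequalities.** If $Z$ is Poisson with mean $\mu$, then
$$\mathbb P(|Z-\mu|\ge z)\le2e^{-z^2/(2\mu+2z)}\quad(z>0),\qquad \mathbb P(Z\ge z)\le(e\mu/z)^z\quad(z\ge\mu).\tag{1}$$
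The same bounds hold for binomial variables.

Let $S_j$ be the $j$th point of a Poisson process of rate one. If $k/L\to\infty$ and $c>0$ is fixed, then
$$\mathbb P\big(S_k-k\ge c\sqrt{2kL}\big)=n^{-c^2+o(1)},\qquad \mathbb P\Big(\max_{j\le k}(S_j-j)\ge c\sqrt{2kL}\Big)\le n^{-c^2+o(1)}.\tag{2}$$
The first estimate is the moderate deviation principle [7, Section 3.7]. The second is Doob's inequality for the exponential martingale.

**Flow criteria.** We use two consequences of Gale's theorem [8].

First, an $n\times n$ nonnegative integer matrix $\mathbf q$ has a $k$-lower envelope if and only if
$$\sum_{i\in\mathcal R,\,j\in\mathcal C}q_{ij}\ge k(|\mathcal R|+|\mathcal C|-n)\quad\text{for all }\mathcal R,\mathcal C\subseteq[n].\tag{3}$$
A proof is given in [16, Section 5].

Second, let a bipartite multigraph have vertex demands $\lambda_v\ge0$ with the same total on both sides. Write $\Gamma(\mathcal R)$ for the neighbourhood of $\mathcal R$. Nonnegative edge values summing to $\lambda_v$ at every $v$ exist if and only if $\lambda(\mathcal R)\le\lambda(\Gamma(\mathcal R))$ for every set $\mathcal R$ of inputs.

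We also use Birkhoff's theorem: a fractional perfect matching of a bipartite multigraph is a convex combination of perfect matchings.

**Poisson lower tails.** Let $p_k(s)=\mathbb P(\mathrm{Poi}(s)=k)$ and $F_k(s)=\mathbb P(\mathrm{Poi}(s)<k)$.

**Lemma 4.1.** For every $C$ there is $C'$ such that, for integers $k,a\ge1$ and $0<s\le k+CD_k$,
$$p_k(s)\le C'\frac{D_k}{k}F_k(s),\qquad F_{k+a}(s)\le F_k(s)\exp\Big(C'a\sqrt{\tfrac{L}{k+a}}\Big).$$

*Proof.* We have $p_{k-i}/p_k=\prod_{j=0}^{i-1}(k-j)/s$. If $k\le4L$, then $s=O(D_k)$, and $F_k\ge p_{k-1}=(k/s)p_k$ gives the first bound. If $k>4L$ and $i\le\sqrt{k/L}$, each factor is at least $(1+O(\sqrt{L/k}))^{-1}$, so $p_{k-i}=\Omega(p_k)$. Summing over these $i$ again gives the first bound.

It follows that $F_{j+1}/F_j\le1+O(D_j/j)\le\exp(O(\sqrt{L/j}))$ for $j\ge k$. Multiply these bounds and use $\sum_{j=k}^{k+a-1}j^{-1/2}\le3a/\sqrt{k+a}$. ∎

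## 5. Ties at the Minimum

Let $\tau_k^{\rm in}$ be the first time at which every input has received $k$ packets, and let
$$\mathcal B_k^{\rm in}(a)=\{\text{inputs }v: A_v(\tau_k^{\rm in})-k+1\le a\}.$$
Define $\tau^{\rm out}_k$ and $\mathcal B_k^{\rm out}(a)$ likewise. Then $\tau_k=\max(\tau_k^{\rm in},\tau_k^{\rm out})$, and $\mathcal B_k^{\rm in}(a)$ contains every input with $r_v(k)\le a$.

Define $s_k$ by $F_k(s_k)=L^2/n$. Markov's inequality and (1) give $k/2\le s_k\le k+CD_k$. Since $\mathbb P(\tau_k^{\rm in}\le s_k)=(1-L^2/n)^n$, they also give
$$\mathbb P\big(s_k<\tau_k^{\rm in}\le k+CD_k\big)=1-O(n^{-10}).\tag{4}$$

### 5.1 Regularity of the arrivals

**Lemma 5.1.** There are absolute constants $c_0\in(0,1)$, $c_1\ge1$ and $C$ with the following property. For fixed $\alpha,\gamma\in(0,1)$, w.h.p. the statements below hold for all $1\le k\le n^2$, all $0\le j\le k$ and all intervals $I\subseteq[0,3n^2]$.

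- **(P1)** Every port receives $|I|\pm C(\sqrt{|I|L}+L)$ packets during $I$. If $|I|\le nL^2$, every queue receives at most $L^3$.
- **(P2)** $|\tau_k-\tau_j-(k-j)|\le CD_{k-j}$, and likewise for $\tau^{\rm in}$ and $\tau^{\rm out}$. For every port $v$, $|r_v(k)-r_v(j)|\le CD_{k-j}$ and $r_v(k)\le c_1D_k$.
- **(P3)** At most $n^{1/3}$ ports have $r_v(k)\le c_0D_k$. All but $o(n)$ ports have $r_v(k)=(1+o(1))\bar r_k$, where $\bar r_k:=\tau_k-k+1\ge c_0D_k/2$.
- **(P4)** If $k>k_0$, then $|\mathcal B_k^{\rm in}(k^{1/3})|+|\mathcal B_k^{\rm out}(k^{1/3})|\le L^3$.
- **(P5)** In the multigraph of arrivals by time $\tau_{k_0}$, all multiplicities are at most two. Any two ports that are each low at some level in $[k_0]$ are at distance at least five in it.
- **(P6)** For every integer $1\le m\le n/10$, the number of packets arriving during $I$ between any $m$ inputs and any $m$ outputs is at most $m\max\{200,\ 3(|I|+2)(m/n)^{9/10}\}$.
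- **(P7)** If $|I|\ge\gamma L/2$ and $|\mathcal R|,|\mathcal C|\ge\alpha n$, the number of packets arriving during $I$ between inputs $\mathcal R$ and outputs $\mathcal C$ is within a factor two of $|I||\mathcal R||\mathcal C|/n$.
- **(P8)** If $i=\lceil\gamma D_k\rceil\le k$, then $\tau_k-\tau_{k-i}>i/2$.

*Proof.* For (P1) and (P7), apply (1) and a union bound to intervals with integer endpoints, and then round. In (P7) each failure probability is $e^{-\Omega(nL)}$, which absorbs the $4^n$ choices of sets. The increment bound in (P1) passes to the minimum of $A_v$ over any fixed set of ports, and (P2) follows.

By (4), we may assume that $\tau_k^{\rm in},\tau_k^{\rm out}>s_k$ for all $k$. For integer $a$, each set $\mathcal B_k(a)$ then lies in the set of ports on its side with $A_v(s_k)<k+a$. The size of that set is binomial, with mean at most
$$L^2\exp\Big(Ca\sqrt{L/(k+a)}\Big)$$
by Lemma 4.1. Treating $k\ge L$ and $k<L$ separately, the exponent is at most $2C\sqrt{c_0}\,L$ for $a\le c_0D_k$, and it is $O(L^{3/4})$ for $a\le\ell_k$. It is $o(1)$ when $a\le k^{1/3}$ and $k>k_0$. With $c_0$ small, (1) now gives (P4) and the first part of (P3).

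By Chebyshev's inequality and (1), w.h.p. at every integer time $t\le3n^2$ at most $4nL^{-1/2}$ ports have $|A_v(t)-t|>\sqrt t\,L^{1/4}$. Apply this at the two integers nearest to $\tau_k$, and note that $\tau_k=O(k+L)$. All but $o(n)$ ports then satisfy $|r_v(k)-\bar r_k|\le CD_kL^{-1/4}$. Together with the first part, this proves the rest of (P3).

For (P5), we have $\tau_{k_0}\le2k_0$ by (P2). The probability of a triple edge by time $2k_0$ is $O(n^2(k_0/n)^3)=o(1)$. If $v$ is low at some level in $[k_0]$, then the event
$$\mathcal E_v=\{A_v(s_k)<k+\lfloor\ell_k\rfloor\text{ for some }k\le k_0\}$$
occurs. By the estimate above, $\mathbb P(\mathcal E_v)\le k_0n^{-1+o(1)}$.

Fix a possible path of length $a\le4$ from $u$ to $v$. Enlarge $\mathcal E_u$ and $\mathcal E_v$ by ignoring arrivals to the queues of the path and to the queue joining $u$ and $v$, if there is one. This at most doubles each probability, because the ignored queues are empty at time $2k_0$ with probability $1-o(1)$. The enlarged events and the presence of the path are independent. The expected number of offending paths is therefore at most
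$$\sum_{a\le4}2n^{a+1}(2k_0/n)^a\big(k_0n^{-1+o(1)}\big)^2=o(1).$$

For (P6), enlarge $I$ to have integer endpoints. The second bound in (1) gives failure probability at most $(m/n)^{20m}$ for given sets. There are $O(n^4)$ intervals and at most $(n/m)^{4m}$ pairs of sets. Since $(m/n)^m\le1/n$, the union bound is $o(1)$.

For (P8), a port with exactly $k-i$ arrivals at time $\tau_{k-i}$ must receive $i$ more by time $\tau_k$. It does so within time $i/2$ with probability at most $2e^{-i/8}$. Finally, $\sum_ke^{-\gamma D_k/8}=o(1)$. ∎

### 5.2 Near ties and coincidences

**Lemma 5.2.** Let $1\le k\le n^2$.

**(a)** Suppose that $a=1$, or that $a=h$ and $k>k_0$. Then $\mathbb P(|\mathcal B_k^{\rm in}(a)|>j)=\tilde O(k^{-j/2})$ for $j=1,2$.

**(b)** For every interval $I$ with $|I|\ge1$, $\mathbb P(\tau_k^{\rm in}\in I)=\tilde O(|I|k^{-1/2})$.

Both statements remain true with $2n$ independent Poisson processes in place of the $n$ inputs.

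*Proof.* By (4), it suffices to consider values $s$ of $\tau_k^{\rm in}$ in $(s_k,k+CD_k]$. For these, $F_k(s)\le L^2/n$.

Condition on $\tau_k^{\rm in}=s$ and on the last input to reach $k$. The other counts are then independent Poisson$(s)$ variables conditioned to be at least $k$. By Lemma 4.1, each is less than $k+a$ with probability at most
$$2\big(F_{k+a}(s)-F_k(s)\big)=\tilde O(k^{-1/2}/n).$$
This proves (a). The density of $\tau_k^{\rm in}$ at $s$ is at most $np_{k-1}(s)\le2np_k(s)=\tilde O(k^{-1/2})$, which proves (b). The proof for $2n$ processes is the same. ∎

The two sides of the switch are dependent only through a common clock. Let $T_m$, $X_m$ and $Y_m$ be the arrival time, input and output of the $m$th packet. The sequences $T$, $X$ and $Y$ are independent.

Take an independent copy $T'$ of $T$, and let $\tau'_k$ be the value of $\tau_k^{\rm out}$ computed from $(Y,T')$. The inputs driven by $(X,T)$ and the outputs driven by $(Y,T')$ form $2n$ independent Poisson processes. We call this the *decoupled system*.

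W.h.p., $|T_m-T_m'|\le C\sqrt{mL}/n$ for all $n\le m\le3n^3$. By (P1) and (P2), for $k\ge k_0$ at most $3nk$ packets arrive by time $\tau_k^{\rm out}$. Hence, w.h.p.,
$$|\tau_k'-\tau_k^{\rm out}|\le C\sqrt{kL/n}\le Lk^{1/4}\qquad(k_0\le k\le n^2).\tag{5}$$

Call level $k$ *close* if $|\tau_k^{\rm in}-\tau_k^{\rm out}|\le k^{1/3}$. For $k>k_0$, let $\mathcal P_k^{\rm in}$ consist of the $j$th packet to arrive at $v$, for all $v\in\mathcal B_k^{\rm in}(h)$ and all $j$ with $|j-k|<h$. A *coincidence* is an unordered pair of packets of $\mathcal P_k^{\rm in}$ with the same output. Define $\mathcal P_k^{\rm out}$ and its coincidences symmetrically.

**Lemma 5.3.** W.h.p. the following holds for all $k_0<k<n^2$, and also with the sides exchanged. If $|\mathcal B_k^{\rm in}(h)|\ge2$ and $\mathcal P_k^{\rm in}$ has a coincidence, then it has exactly one, $|\mathcal B_k^{\rm in}(h)|=2$, and level $k$ is not close.

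*Proof.* Condition on $(X,T)$. This fixes $\mathcal B_k^{\rm in}(h)$ and the indices of the packets in $\mathcal P_k^{\rm in}$, and leaves their outputs independent and uniform. By (P4), we need only consider the case $|\mathcal P_k^{\rm in}|\le2hL^3$.

One given pair is a coincidence with probability $1/n$, and two distinct pairs are both coincidences with probability $1/n^2$. By Lemma 5.2(a), the first conclusion fails with probability $\tilde O(k^{-1/2}n^{-2})$, and the second with probability $\tilde O(k^{-1}n^{-1})$.

For the third, fix distinct indices $m,m'$ of packets in $\mathcal P_k^{\rm in}$. Let $\hat\tau$ be $\tau_k'$ recomputed after resampling $Y_m$. Resampling changes each count by at most one, so $\hat\tau\in[\tau'_{k-1},\tau'_{k+1}]$. Under (P2) and (5), closeness thus implies $|\hat\tau-\tau_k^{\rm in}|\le2k^{1/3}$.

Given $(X,T)$, this last event is independent of $\{Y_m=Y_{m'}\}$, and it has probability $\tilde O(k^{-1/6})$ by Lemma 5.2(b). So the third conclusion contributes $\tilde O(k^{-2/3}n^{-1})$. The three bounds sum over $k$ to $\tilde O(n^{-1/3})$. ∎

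### 5.3 Contested levels

Level $k$ is *contested* if
$$|\mathcal B_k^{\rm in}(1)|=2\quad\text{and}\quad\tau_k^{\rm in}>\tau_{k+1}^{\rm out},$$
or if the same holds with the sides exchanged. At such a level exactly two ports have $r_v(k)=1$. They lie on the same side, and one of them has just received the trigger. Let $Z_K$ be the number of contested levels in $[K]$.

**Proposition 5.4.** If $K=\lfloor xn^2/L\rfloor$ with $x>0$ fixed, then $Z_K/n\to\sqrt{2x}$ in probability.

*Proof.* We first work in the decoupled system. Put $\tilde\tau_k=\max(\tau_k^{\rm in},\tau_k')$, and let $m_k$ be the number of ports with exactly $k$ arrivals at that time. For a pair $P$ of ports, let $W_P$ count the levels $k\in[K]$ at which these ports are exactly the two ports of $P$. Put $W=\sum_PW_P$.

*The number of ties.* Given the past, $\tilde\tau_{k+1}-\tilde\tau_k$ is the maximum of $m_k$ independent standard exponentials. Its variance is less than two. Its mean is $1$ if $m_k=1$, is $3/2$ if $m_k=2$, and is always at most $2L$. By Lemma 5.2(a), $\sum_{k\le K}\mathbb P(m_k\ge3)=\tilde O(1)$. Orthogonality of martingale increments gives
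$$\mathbb E\,\big|\tilde\tau_K-K-W/2\big|\le\sqrt{2K}+\tilde O(1)=o(n).$$

Now $\tilde\tau_K$ is the maximum of $2n$ independent copies of $S_K$. By (2), $(\tilde\tau_K-K)/\sqrt{2KL}\to1$ in probability, and by (1), $\mathbb E\tilde\tau_K\le K+CD_K$. Therefore $W/n\to2\sqrt{2x}$ in probability, and $\mathbb EW=O(n)$.

*Half of the ties join ports on the same side.* Suppose that level $k$ is counted in $W_P$. For level $k+j$ to be counted too, the next $2j$ arrivals at $P$ must split equally between its ports. This has conditional probability at most $j^{-1/2}$. Hence
$$\mathbb E\sum_PW_P^2\le C\sqrt K\ \mathbb EW=o(n^2).$$

Let $\tilde Z$ be the sum of $W_P$ over same-side pairs. The $2n$ processes are exchangeable, so we may assign the sides by a uniform balanced partition independent of $(W_P)$. The indicators that a pair lies on one side have means $\frac12+O(1/n)$ and pairwise covariances $O(1/n)$. Given $(W_P)$, the variance of $\tilde Z$ is thus at most $\sum_PW_P^2+CW^2/n$. Chebyshev's inequality gives $\tilde Z/n\to\sqrt{2x}$ in probability.

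*Return to the switch.* The sets $\mathcal B_k(1)$ do not depend on the clocks. So $\tilde Z$ is given by the definition of $Z_K$ with $\tau'$ in place of $\tau^{\rm out}$.

Under (P2) and (5), a level $k>k_0$ is counted differently only if $|\tau_k^{\rm in}-\tau_k'|\le k^{1/3}$ and one of the two sets $\mathcal B_k(1)$ has size two. By Lemma 5.2 and the independence of the decoupled sides, this has probability $\tilde O(k^{-2/3})$. The sum over $k$ is $\tilde O(n^{2/3})$, and $k_0=o(n)$. Hence $(Z_K-\tilde Z)/n\to0$ in probability. ∎

### 5.4 The two obstructions

Let level $k$ be contested, say by inputs $u$ and $v$, where $u$ receives the trigger. The following definitions apply symmetrically to outputs.

Fix an online policy. If it has completed $k-1$ levels, let $z$ be the output of the only packet waiting at $v$. If it has already stopped, let $z$ be output $1$. There is a *collision* at level $k$ if the trigger has output $z$. A collision implies $K^\pi<k$.

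Call the contested level $k$ *fatal* if the next two packets to arrive at $\{u,v\}$ go one to each port and have the same output. The second of these packets is then the trigger of level $k+1$. Any punctual $M_1,\dots,M_k$ uses all earlier packets of $u$ and $v$, so $M_{k+1}$ would have to contain both new ones. Thus a fatal level $k$ implies $K^*\le k$.

**Proposition 5.5.** Let $K=\lfloor xn^2/L\rfloor$ with $x>0$ fixed.

**(a)** Uniformly over online policies, the probability of no collision in $[K]$ tends to $e^{-\sqrt{2x}}$.

**(b)** The probability of no fatal level in $[K-1]$ tends to $e^{-\sqrt{x/2}}$.

*Proof.* (a) Reveal the two ports of each arriving packet one at a time, beginning with the side whose minimum count is smaller, or with the input in case of a tie. Whether the packet triggers a contested level is known after its first port is revealed, and so is $z$. The second port is still uniform. Each contested level therefore has a collision with conditional probability exactly $1/n$.

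Number the contested levels in order, and append independent trials if there are only finitely many. The index $G$ of the first collision is geometric with parameter $1/n$, and the event in question is $\{G>Z_K\}$. By Proposition 5.4, for every $\varepsilon>0$ its probability lies, up to $o(1)$, between the two values
$$\mathbb P\big(G>(1\pm\varepsilon)\sqrt{2x}\,n\big).$$
This proves (a). No independence between $G$ and $Z_K$ is needed.

(b) Given the history up to a contested level $k$, that level is fatal with probability exactly $1/(2n)$. The outcome is known by time $\tau_{k+1}$, since both ports must receive a packet by then. The same argument therefore applies with parameter $1/(2n)$. ∎

This proves the upper bounds in Theorem 3.1.

## 6. Policy Description

With $c_0,c_1$ from Lemma 5.1, put
$$\theta_k=\frac1{4c_1D_k},\qquad c_2=\frac4{c_0}+2,\qquad \gamma=\frac{\alpha^2}{8c_2}.$$
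Here $\alpha=\alpha_2\in(0,1)$ is the absolute constant of Lemma 7.2(a), whose value does not depend on $\gamma$.

A packet is *fresh* at level $k$ if it arrived after $\tau_k-\gamma D_k$. Each waiting packet $e$ has a weight $\psi_e$, which is zero on arrival. The policy also keeps a price $y_k$, with $y_1=0$. At level $k$ it performs three steps.

**Step 1: low ports.** Take the low inputs in nondecreasing order of $r_v(k)$. Each *claims* its oldest packet whose output has not been used by an earlier input's claim. The low outputs do the same among themselves, ignoring the claims of the inputs. If some low port cannot make a claim, stop.

Merge the two sets of claims as in the Mendelsohn–Dulmage theorem [12]. Direct each claim away from its claimant. All in-degrees and out-degrees are at most one, so the arcs form paths and even cycles. On a path, every port except the last is low, and the last is not. Keep the first, third, fifth, … arcs of each path, and alternate arcs of each cycle.

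The result is a matching $M_k^0$ that covers all low ports, and each of its packets has a low port. A claim is *overruled* if its packet is not in $M_k^0$. In that case $M_k^0$ matches the claimant to another low port.

**Step 2: the other ports.** Let $H_k$ be the multigraph of waiting packets induced on the ports not covered by $M_k^0$. Waiting packets outside $H_k$ are *blocked*. Choose a perfect matching $M_k^1$ of $H_k$ that maximizes
$$\sum_{e\in M_k^1}\Big(\psi_e-(1-\theta_k)\,y_k\,\mathbf 1\{e\text{ is fresh}\}\Big).$$
If $H_k$ has no perfect matching, stop. Otherwise serve $M_k=M_k^0\cup M_k^1$.

**Step 3: updates.** Let $f_k$ be the number of fresh packets in $M_k^1$, and set
$$y_{k+1}=\big((1-\theta_k)y_k+f_k/n-c_2\gamma\big)^+ .\tag{6}$$
For an unserved packet of $H_k$, replace $\psi_e$ by $(1+\theta_k)\psi_e+\theta_k$. For an unserved blocked packet, replace $\psi_e$ by $(1-\theta_k)\psi_e$.

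All ties are broken by a fixed rule. This defines the online policy.

**The look-ahead policy** has one exception in Step 1. Suppose that a low port holds exactly two packets and will receive none during $(\tau_k,\tau_{k+1}]$. If one of its packets shares a port with the trigger of level $k+1$, it tries to claim such a packet first.

## 7. Policy Analysis

Let $\mathcal G$ be the event that the conclusions of Lemmas 5.1 and 5.3 hold. Then $\mathbb P(\mathcal G)\to1$. Lemmas 7.1–7.4 are deterministic statements on $\mathcal G$, and they cover both policies.

At the start of level $k$, let $\Psi_k$ be the total weight of the waiting packets, and put
$$V_k=\Psi_k+\tfrac n2\,y_k^2 .$$
Throughout these lemmas, $k<n^2$ and we assume the induction hypothesis
$$\text{levels }1,\dots,k-1\text{ were completed, and }V_j\le n/\theta_j\text{ for all }j\le k.\tag{7}$$
It holds for $k=1$. We show that whenever Step 1 succeeds, Step 2 also succeeds and (7) passes to $k+1$. We then determine when Step 1 can fail.

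### 7.1 Waiting times

The *age* of a packet is the number of earlier levels at which it was waiting.

**Lemma 7.1.**

**(a)** A packet $e$ waiting at level $k$ has age at most $2\theta_k^{-1}(1+\log(1+\psi_e))$. In particular, its age is at most $w_k:=\lceil8L/\theta_k\rceil$.

**(b)** If Step 1 succeeds, then $|M_k^0|\le n^{1/3}$, and every port $v$ of $H_k$ has degree at least $r_v(k)/2$ in $H_k$.

**(c)** Let $k>k_0$. No queue holds more than $L^3$ packets at level $k$. If an input $v$ has $r_v(k)\le L^6$, then every packet waiting at $v$ at level $k-1$ or $k$ belongs to $\mathcal P_k^{\rm in}$. The same holds for outputs.

*Proof.* By induction, (a) holds at all earlier levels. Call the levels $j\ge1$ with $k-w_k-1\le j\le k$ the *window*. A packet waiting at level $k$ has waited only at levels of the window. Call a packet *relevant* if it waits at some level of the window. Let $\mathcal L$ be the set of ports that are low at some level of the window.

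If $k\le k_0$, put $\kappa=2$. By (P5), no two ports of $\mathcal L$ are adjacent or have a common neighbour. Each port is joined to $\mathcal L$ by at most two relevant packets.

If $k>k_0$, put $\kappa=\lceil L^{10}\rceil$. All relevant packets arrived after $\tau_{k-2w_k-3}$, and so within an interval of length $O(w_k)\le nL^2$. By (P1), each queue has at most $L^3$ of them. By (P2), every $v\in\mathcal L$ satisfies
$$r_v(k)\le\ell_k+CD_{w_k+1}\le k^{1/3},$$
so $|\mathcal L|\le L^3$ by (P4). Hence each port is joined to $\mathcal L$ by at most $L^6$ relevant packets, and at most $L^9$ relevant packets have both ports in $\mathcal L$.

Suppose that $v$ is low at a completed level of the window, and that its oldest packet $vz$ is not served there. Then one of the following occurs.

1. Some claim is overruled, so a packet with both ports in $\mathcal L$ is served.
2. No claim is overruled and an earlier claim used $z$, so a packet joining $z$ to $\mathcal L$ is served.
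3. The look-ahead exception applies to $v$, so $vz$ is its only packet at the next level.

For a given packet, these cases occur at most $L^9$, $L^6$ and $1$ times, respectively. When $k\le k_0$, the first two do not occur. A packet is thus the oldest at $v$ during at most $\kappa$ completed levels of the window at which $v$ is low. Consequently:

> **(∗)** If $v$ holds $r$ packets at level $j$ of the window, all of them have been served once $v$ has been low at $r\kappa$ completed levels from $j$ onward.

(a) Consider one port of $e$, over the levels at which $e$ has waited. Step 1 covers this port without its being low at most $\kappa$ times, since each such level serves a packet joining it to $\mathcal L$. If the port is first low at level $j$, then by (∗) it is low at most $\ell_j\kappa$ times.

The sequence $\theta_j$ is decreasing and $\ell_j\theta_j\le1/(4\ell_j)$. Adding the contributions of both ports gives
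$$\sum_{j<k:\ e\text{ blocked at }j}\theta_j\ \le\ \frac{\kappa}{\min_j\ell_j}=o(1),$$
with the minimum taken over the window. Here we used $\ell_j\ge\sqrt L$ when $k\le k_0$, and $\ell_j\ge(k_0/2)^{1/4}$ when $k>k_0$.

The quantity $1+\psi_e$ is multiplied by $1+\theta_j$ at an unblocked level, and by at least $1-\theta_j$ at a blocked one. If $e$ has age $a$, it follows that $\log(1+\psi_e)\ge a\theta_k/2-1$. Finally, (7) gives $\psi_e\le n/\theta_k\le n^3$, so $a\le w_k$.

(b) The first claim follows from (P3), since $\ell_k\le c_0D_k$. If $k>k_0$, at most $2L^3$ ports are covered, so an uncovered port has at most $2L^6$ blocked packets. If $k\le k_0$, then by (P5) it has at most one covered neighbour, and so at most two blocked packets. Both bounds are less than $\ell_k/2<r_v(k)/2$.

(c) The multiplicity bound was proved above. By (P2), $r_v(j)\le CL^{23/2}$ for $k-h\le j\le k$, so $v$ is low at all these levels. Since $CL^{23/2}\kappa\le h-1$, statement (∗) shows that every packet waiting at $v$ at level $k-h$ is served before level $k-1$.

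The packets in question therefore arrived after $\tau_{k-h}$. Their ranks among the arrivals at $v$ exceed $k-h$ and are at most $A_v(\tau_k)<k+h$. Also $v\in\mathcal B_k^{\rm in}(h)$, so they belong to $\mathcal P_k^{\rm in}$. ∎

### 7.2 Expansion

**Lemma 7.2.** Suppose that Step 1 succeeds at level $k$.

**(a)** For every fixed $B\ge2$ there is $\alpha_B>0$, depending only on $B$, such that every set $\mathcal R$ of at most $\alpha_Bn$ ports on one side of $H_k$ has at least $B|\mathcal R|$ neighbours in $H_k$.

**(b)** Any set of at least $\alpha n$ inputs of $H_k$ and any set of at least $\alpha n$ outputs of $H_k$ are joined by a packet of $H_k$.

*Proof.* (a) Suppose that $s=|\mathcal R|\le n/(20B)$ and $|\Gamma(\mathcal R)|<Bs$. We apply (P6) with $m=\lceil Bs\rceil\le2Bs$. By (P2), for $a\ge L$ the packets of age at most $a$ arrived within an interval of length $Ca$.

First let $s\le n^{2/5}$. By Lemma 7.1, at least $s\ell_k/2$ packets join $\mathcal R$ to $\Gamma(\mathcal R)$, and they arrived within an interval of length $C\ell_k^2L$. Thus
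$$\ell_k/2\le2B\max\big\{200,\ C\ell_k^2L\,(2Bn^{-3/5})^{9/10}\big\}.$$
This is false for large $n$, because $\sqrt L\le\ell_k\le L\sqrt n$.

Now let $s>n^{2/5}$. By (P3) and Lemma 7.1(b), at least $c_0D_ks/4$ packets join $\mathcal R$ to $\Gamma(\mathcal R)$. Since $\Psi_k\le4c_1nD_k$, at most $c_0D_ks/8$ packets have $\psi_e>32c_1n/(c_0s)$. By Lemma 7.1(a), the others have age at most $CD_k\log(n/s)$. Thus
$$c_0D_k/8\le2B\max\big\{200,\ CD_k\log(n/s)\,(2Bs/n)^{9/10}\big\}.$$
This is false once $s/n$ is at most a suitable constant $\alpha_B$. None of the constants involves $\gamma$.

(b) Let $I=(\tau_k-\gamma D_k/2,\ \tau_k]$, which lies in $[0,\infty)$ by (P3). By (P7), at least $\alpha^2\gamma nD_k/4$ packets arrive between the two sets during $I$. We bound the number of arrivals in $I$ that have already been served.

Put $i=\lceil\gamma D_k\rceil$. By (P8), every level $j<k$ with $\tau_j\in I$ satisfies $j>k-i$. For $j>k-i$ we have $D_j\ge D_k-\sqrt{iL}\ge D_k/2$. So a packet that arrived in $I$ and was served at level $j$ was fresh at that level.

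Step 1 served at most $in^{1/3}$ packets at these levels. For Step 2, (6) gives
$$f_j\le n\big(y_{j+1}-y_j+\theta_jy_j+c_2\gamma\big),$$
and (7) gives $y_j\le\sqrt{2/\theta_j}$. Summing over $\max(1,k-i+1)\le j<k$, the total served by both steps is at most
$$in^{1/3}+n\big(c_2\gamma i+O(\sqrt{D_k})\big)=\big(\alpha^2\gamma/8+o(1)\big)nD_k .$$
Some packet between the two sets is therefore still waiting. ∎

### 7.3 The potential

**Lemma 7.3.** If Step 1 succeeds at level $k$, then Step 2 succeeds and $V_{k+1}\le n/\theta_{k+1}$.

*Proof.* Write $H=H_k$, $\theta=\theta_k$ and $y=y_k$. We first construct a fractional perfect matching $\mu$ of $H$ such that
$$\mu_e\ge2\theta\ \text{ for all }e\in H,\qquad\sum_{e\text{ fresh}}\mu_e\le c_2\gamma n.\tag{8}$$

Give a packet $e=uv$ of $H$ the initial value
$$\mu^0_e=\frac{1-\gamma}{\max\{r_u(k),r_v(k)\}}.$$
This is at least $2\theta$ by (P2). The remaining demand $\lambda_v=1-\sum_{e\ni v}\mu_e^0$ lies in $[\gamma,1]$, and it has the same total on both sides.

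Call a port *typical* if it belongs to $H$ and satisfies $r_v(k)=(1+o(1))\bar r_k$ as in (P3). Only $o(n)$ ports are not typical, and they hold $o(nD_k)$ packets. So $(1+o(1))n\bar r_k$ packets join two typical ports, and each has $\mu_e^0=(1-\gamma+o(1))/\bar r_k$. The total of $\mu^0$ is at most $(1-\gamma)n$. It follows that all other packets carry total value $o(n)$, and that
$$\sum_v(\lambda_v-\gamma)=o(n).\tag{9}$$

Suppose that a set $\mathcal R$ of inputs has $\lambda(\mathcal R)>\lambda(\Gamma(\mathcal R))$. The set $\mathcal C$ of outputs of $H$ outside $\Gamma(\mathcal R)$ then has $\lambda(\mathcal C)>\lambda(\Gamma(\mathcal C))$. No packet of $H$ joins $\mathcal R$ to $\mathcal C$. By Lemma 7.2(b), one of the two sets has fewer than $\alpha n$ ports. Call it $\mathcal S$.

If $|\mathcal S|\le\alpha_{1/\gamma}n$, then Lemma 7.2(a) with $B=1/\gamma$ gives
$$\lambda(\Gamma(\mathcal S))\ge|\mathcal S|\ge\lambda(\mathcal S).$$
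Otherwise, (9) and Lemma 7.2(a) with $B=2$ give
$$\lambda(\mathcal S)\le\gamma|\mathcal S|+o(n)\le2\gamma|\mathcal S|\le\lambda(\Gamma(\mathcal S)).$$
Both cases are contradictions.

Hence some $\mu^1\ge0$ meets the demands $\lambda$, and $\mu=\mu^0+\mu^1$ is a fractional perfect matching. By (9), the total of $\mu^1$ is $(\gamma+o(1))n$. By (P7), there are at most $2\gamma nD_k$ fresh packets. Their total value is at most
$$\frac{2\gamma nD_k}{\bar r_k}+\gamma n+o(n)\le c_2\gamma n.$$
This proves (8).

By Birkhoff's theorem, Step 2 succeeds, and $M_k^1$ has at least the objective value of $\mu$. Put $\xi=f_k/n-c_2\gamma\in[-1,1]$, and write $\psi(\cdot)$ for total weight. Then (8) gives
$$\psi(M_k^1)\ge2\theta\,\psi(H)+(1-\theta)ny\xi .$$
New packets have weight zero, and $H$ has at most $c_1nD_k=n/(4\theta)$ packets. Step 3 therefore gives
$$\Psi_{k+1}\le(1-\theta)\Psi_k+2\theta\psi(H)-\psi(M_k^1)+\tfrac n4\le(1-\theta)\Psi_k-(1-\theta)ny\xi+\tfrac n4 .$$
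By (6),
$$\tfrac n2y_{k+1}^2\le(1-\theta)\tfrac n2y^2+(1-\theta)ny\xi+\tfrac n2 .$$
Adding these inequalities, $V_{k+1}\le(1-\theta_k)V_k+n\le n/\theta_k\le n/\theta_{k+1}$. ∎

On $\mathcal G$, the hypothesis (7) thus holds at every level $k<n^2$ that the policy reaches, and the policy can stop there only in Step 1.

### 7.4 The first failure

**Lemma 7.4.** If the online policy stops at level $k<n^2$, then there is a collision at level $k$. If the look-ahead policy stops at level $k<n^2$, then level $k-1$ is fatal.

*Proof.* By symmetry, suppose that a low input $u$ cannot make a claim. By (P5), $k>k_0$. Every packet of $u$ has the output of a packet claimed by an earlier low input. There are at most $L^3$ low ports by (P4), so $r_u(k)\le L^6$ by Lemma 7.1(c).

The earlier inputs hold no more packets than $u$. By Lemma 7.1(c), all the packets concerned lie in $\mathcal P_k^{\rm in}$, and each packet of $u$ gives a different coincidence. Lemma 5.3 now shows that $\mathcal B_k^{\rm in}(h)=\{u,v\}$ for some input $v$, that $r_u(k)=r_v(k)=1$, and that level $k$ is not close. The two packets have a common output $z$.

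If $\tau_k^{\rm out}>\tau_k^{\rm in}+k^{1/3}$, then (P1) would give $r_u(k)\ge k^{1/3}/2$. Hence
$$\tau_k=\tau_k^{\rm in}>\tau_k^{\rm out}+k^{1/3}.\tag{10}$$
By (P2), $\tau_k^{\rm in}>\tau_{k+1}^{\rm out}$, so level $k$ is contested by $u$ and $v$. For the online policy, this is a collision.

Now consider the look-ahead policy. Name the two inputs so that $u$ receives the trigger, and let $e$ be the packet at $v$.

Suppose that $e$ arrived by time $\tau_{k-1}$. Then $v$ held exactly two packets at level $k-1$ and received none during $(\tau_{k-1},\tau_k]$. It therefore tried first to claim a packet with output $z$. By (10), (P1) and (P2), no output was low at level $k-1$, so no claim was overruled.

Since $e$ was not served, another packet $e'$ with output $z$ was claimed at level $k-1$, by $v$ or by an earlier input. The claimant held at most two packets then, so it holds at most $CL$ at level $k$. By Lemma 7.1(c), $e'\in\mathcal P_k^{\rm in}$. The packets $e$ and $e'$ and the trigger now give more than one coincidence, contradicting Lemma 5.3.

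Both packets therefore arrived after $\tau_{k-1}$, and $r_u(k-1)=r_v(k-1)=1$. By (P2), any other input holding one packet at level $k-1$ would belong to $\mathcal B_k^{\rm in}(h)$, so there is none. By (10) and (P2), $\tau_{k-1}^{\rm in}>\tau_k^{\rm out}$. Thus level $k-1$ is contested by $u$ and $v$, and it is fatal. ∎

*Proof of Theorem 3.1.* For large $n$ we have $K<n^2$. On $\mathcal G$, Lemmas 7.3 and 7.4 show that the online policy completes $K$ levels if there is no collision in $[K]$. They also show that the look-ahead policy completes $K$ levels if there is no fatal level in $[K-1]$.

By Section 5.4, the absence of collisions is necessary for every online policy, and the absence of fatal levels is necessary for $K^*\ge K$. Proposition 5.5 gives both limits. ∎

### 7.5 Envelopes in hindsight and the start-up delay

*Proof of Proposition 3.2.* By Theorem 3.1, w.h.p. $K^*\ge2n^{3/2}\ge\delta(n^{3/2})$. This covers $t\le n^{3/2}$. For later times we check (3) directly.

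Put $\varepsilon=n^{-1/10}$. Let $N(t)$ be the total number of arrivals, and let $\Delta(t)=\max_vA_v(t)$. W.h.p., for all $t\ge n^{3/2}$,

- every entry of $\mathbf A(t)$ lies in $[(1-\varepsilon)t/n,\ (1+\varepsilon)t/n]$;
- $\Delta(t)-\delta(t)\le C\sqrt{t\log t}$;
- if $t\le n^3$, then $N(t)-n\delta(t)\ge n\sqrt t$.

The first two statements follow by summing (1) over integer times and rounding. For the third, at an integer time each input independently has $A_v(t)\le t-3\sqrt t$ with probability bounded away from zero. Also $N(t)\ge nt-n\sqrt t$ except with probability $e^{-\Omega(n)}$. A union bound and rounding give the statement.

Fix sets $\mathcal R,\mathcal C$. Put $p=n-|\mathcal R|$ and $q=n-|\mathcal C|$, and assume by symmetry that $q\le p$. Let $S$ be the sum of $\mathbf A(t)$ over $\mathcal R\times\mathcal C$. We need $S\ge\delta(n-p-q)$.

If $q=0$ or $p\ge2\varepsilon n$, then $\delta\ge(1-\varepsilon)t$ gives
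$$S\ge\delta(n-p)-(1+\varepsilon)\tfrac tn(n-p)q\ge\delta(n-p-q).$$
Otherwise $1\le q\le p<2\varepsilon n$, and inclusion–exclusion gives
$$S-\delta(n-p-q)\ge(N-n\delta)+\frac{pt}{2n}-2Cp\sqrt{t\log t}.$$
The first term on the right exceeds the subtracted term when $t\le n^3$, and the second does so when $t>n^3$. ∎

*Proof of Corollary 3.3.* Give the packets independent uniform time stamps within their slots. After a rescaling of time, the arrivals by the end of slot $t$ are $\mathbf A(\rho t)$. A feasible delay $d$ must satisfy
$$\tau_k\le\rho(d+k-1)\quad\text{for all }k\le b.\tag{11}$$
Run the online policy of Section 6 on the time-stamped arrivals, and serve $M_k$ in slot $d+k$. W.h.p. it completes $b$ levels, and then it realizes every $d$ that satisfies (11). Thus, w.h.p.,
$$\rho d^*=\max_{k\le b}\big\{(1-\rho)k+\tau_k-k\big\}+O(1).$$

Fix $\varepsilon>0$. By (2) and a union bound over the ports, w.h.p. $\max_{k\le b}(\tau_k-k)\le(1+\varepsilon)\sqrt{2bL}$. By (2) and the independence of the inputs, w.h.p. $\tau_b-b\ge(1-\varepsilon)\sqrt{2bL}$. The corollary follows. ∎

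## 8. Discussion

For uniform Poisson arrivals, irrevocable decisions cost nothing until scale $n^2/\log n$. This scale comes from the deficit $\sqrt{t\log n}$ in the envelope theorem of [16]. The minimum port count falls behind its mean only while it is tied, so a deficit of $\sqrt{2K\log n}$ corresponds to about $2\sqrt{2K\log n}$ ties. Half of them join ports on the same side. Each of those defeats an online policy with probability $1/n$, and a clairvoyant one with probability $1/(2n)$.

Several questions remain open. The first is how long a scheduler can stay within a fixed number $j\ge1$ of matchings of $\beta(t)$. The second is whether the same limit laws hold for the Bernoulli arrivals of [16], ordered at random within each slot. The input and output labels of the packets are then dependent, so the arguments of Section 5 would have to change. The third concerns unequal rates. There the largest lower envelope need not be determined by single ports, and other obstructions to nesting may appear first.
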